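# A Short Regret Analysis for Learning Optimal Tolls Under the Markovian Traffic Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal tolls depend on the latency functions of a network and on the entropy parameter $\beta$ that governs commuters' arc choices. Chiu and Sastry proposed an algorithm that learns both while tolling. They bounded its regret over $T$ iterations by $O(\sqrt T\ln(T)|A|\max\{|I|\ln(|A|/|I|),B\})$, where $A$ is the arc set, $I$ is the node set, and $B$ arcs are used to estimate $\beta$. We give a short, self-contained proof of this bound, including its dependence on the demand. A single inequality comparing two equilibria replaces the differential sensitivity analysis of the original proof. It shows that the stage-wise regret is at most quadratic in the estimation errors. As a by-product, the same algorithm has regret $O(\ln^2T)$ on each fixed instance.

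## I. Introduction

A toll that charges commuters for the delay they impose on others can steer self-interested traffic to a social optimum. Computing it requires a model of how roads congest and how commuters choose among them. In the Markovian traffic equilibrium [2], [3], commuters make a logit choice at every node. When the parameters are known, marginal-cost tolls are optimal for this model on parallel networks [4] and on more general ones [5].

Unknown parameters must be learned while the network operates. Gollapudi et al. [6] learn latencies when the planner assigns routes directly. Chiu and Sastry [1] treat a planner who acts only through tolls and must also learn $\beta$. Their proof, the only one we know of, splits the regret into three sums. It applies the Implicit Function Theorem to both the entropy estimator and the equilibrium map, bounds the resulting Jacobians, and adds up the errors with an elliptical potential argument.

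This work proves their theorem without these steps. We bound the regret of any toll by its squared residual in the marginal-cost equation. We then bound that residual using the monotonicity of logit choice. Jensen's inequality handles the entropy estimator. The outcome is a bound for each iteration separately, and only $\sum 1/t$ and $\sum 1/\sqrt t$ remain to be evaluated.

The model, the algorithm and the $\sqrt T$ bound are due to [1], and our tools also have precedents. Comparing equilibria through their variational inequalities is classical [7], and is used for logit tolling in [4]. Lemma 4 is a variant of the nonexpansiveness of resolvents of monotone operators [8]. The completion of the square in Lemma 5 is familiar from price-of-anarchy proofs [9]. Losses quadratic in the error are known for certainty-equivalent control [10] and for inexact tolls under Wardrop equilibrium [11, Corollary 2]. The confidence intervals come from the method of mixtures [12]. We prove the forms of these results that we need.

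Section II describes the model, and Section III recalls the algorithm. Section IV proves the regret bound, and Section V concludes. The Appendix proves the two estimation lemmas.

*Notation:* Let $[T]:=\{1,\dots,T\}$. Products and inequalities of vectors are entrywise. We write $x\lesssim y$ if $x\le Ky$ for a constant $K$ depending only on the parameters $(\lambda,\Delta_z,c_\theta,C_\theta,c_\beta,\beta^\star)$ introduced below. The vector $\lambda$ enters only through its smallest and largest entries.

## II. Preliminaries

### A. Setup

Let $G=(I,A)$ be a finite directed acyclic graph with origin $o$ and destination $d$. Every node and arc lies on a route from $o$ to $d$, and there are at least two routes. Arc $a$ runs from $i_a$ to $j_a$, and $A_i^+$ is the set of arcs leaving $i$. Call $i$ *branching* if $|A_i^+|\ge2$.

Let $\mathcal W$ be the set of nonnegative $o$–$d$ flows of value $g_o>0$. By acyclicity, at most $g_o$ units pass through any node, so

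$$\sum_a u_a\le g_o|I|,\qquad \sum_a u_a^2\le g_o^2|I|\qquad(u\in\mathcal W).\tag{1}$$

Latencies are linear. Given coefficients $\theta\ge0$, a flow $w$ and tolls $p$, the vector of arc costs is $c=\theta w+p$. For $\beta>0$, the costs-to-go $z_a$ are defined backwards from $\mu_d=0$ by

$$z_a=c_a+\mu_{j_a},\qquad \mu_i=-\frac1\beta\ln\sum_{a\in A_i^+}e^{-\beta z_a}.$$

The *Markovian traffic equilibrium* (MTE) $\bar w^{\theta,\beta}(p)$ is the positive flow $w\in\mathcal W$ that splits at every node by the logit rule:

$$h_a(w):=\ln\frac{w_a}{\sum_{b\in A_{i_a}^+}w_b}=-\beta(z_a-\mu_{i_a})\qquad(a\in A).\tag{2}$$

Define the entropy term $\chi(u):=\sum_{a:\,u_a>0}u_ah_a(u)\le0$.

**Lemma 1.** *Let $u,w,w'\in\mathcal W$, with $w$ and $w'$ positive. Then*

$$\chi(u)\ge\langle h(w),u\rangle,\qquad \langle h(w)-h(w'),w-w'\rangle\ge0.\tag{3}$$

*If $w=\bar w^{\theta,\beta}(p)$, then also*

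$$\langle\theta w+p+h(w)/\beta,\;w-u\rangle=0.\tag{4}$$

*Proof.* The first inequality is the nonnegativity of relative entropy, applied at each node. Adding its instances $\chi(w')\ge\langle h(w),w'\rangle$ and $\chi(w)\ge\langle h(w'),w\rangle$ gives the second. By (2), $c_a+h_a(w)/\beta=\mu_{i_a}-\mu_{j_a}$. By flow conservation, this vector has inner product $g_o\mu_o$ with every member of $\mathcal W$, which gives (4). ∎

The MTE exists by Brouwer's theorem. It is unique because, by (3) and (4), two equilibria satisfy $\sum_a\theta_a(w_a-w_a')^2\le0$. They therefore have the same costs, and hence the same flows.

### B. Socially Optimal Tolls

The planner's objective is the perturbed total latency

$$L(w,\theta,\beta):=\sum_a\theta_aw_a^2+\chi(w)/\beta.$$

The marginal-cost toll $\bar p(\theta,\beta)$ is the solution of $p=\theta\,\bar w^{\theta,\beta}(p)$. It exists and is unique, because $v=\bar w^{\theta,\beta}(\theta v)$ holds exactly when $v=\bar w^{2\theta,\beta}(0)$. The arc costs of this equilibrium are $2\bar p(\theta,\beta)$. For $\theta>0$ it minimizes $L(\cdot,\theta,\beta)$ [5], as the computation (9) below also shows.

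### C. Online Learning Problem

The true parameters $\theta^\star,\beta^\star$ are unknown. A toll $p$ produces the flow and costs

$$w^\star(p):=\bar w^{\theta^\star,\beta^\star}(p),\qquad c^\star(p):=\theta^\star w^\star(p)+p.$$

At iteration $t\in[T]$, the planner posts $p^t$ and observes $w^t:=w^\star(p^t)$. It also observes latencies $\ell_{a,k}^t=\theta_a^\star w_a^t+\epsilon_{a,k}^t$ for $1\le k\le\lfloor w_a^t\rfloor$, where the noise variables are independent and 1-subGaussian. With $p^\star:=\bar p(\theta^\star,\beta^\star)$, the regret is

$$R:=\sum_{t=1}^Tr(p^t),\qquad r(p):=L(w^\star(p),\theta^\star,\beta^\star)-L(w^\star(p^\star),\theta^\star,\beta^\star).$$

**Assumption 1 (Parameter Bounds).** $0<c_\theta\le\theta_a^\star\le C_\theta$ for all $a$, and $\beta^\star>c_\beta>0$.

**Assumption 2 (Minimum Load).** $w_a^t\ge1$ for all $a$ and $t$.

Both are assumed in [1], the second in the footnote to its Section III-A. Since a branching node exists, Assumption 2 gives

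$$g_o\ge2,\qquad -\ln g_o\le h_a(w^t)\le0.\tag{5}$$

## III. Main Algorithm

This section recalls the algorithm of [1]. We measure all estimation errors on the scale

$$\delta_t:=\sqrt{\ln(Tg_o)/t}.$$

### A. Least-Squares Estimator for Latency Function Parameters

Fix regularizers $\lambda_a>0$. For $t\ge0$, let

$$V_a^t:=\lambda_a+\sum_{s=1}^t\lfloor w_a^s\rfloor(w_a^s)^2,\qquad \hat\theta_a^t:=\frac1{V_a^t}\sum_{s=1}^tw_a^s\sum_k\ell_{a,k}^s.$$

For $t\ge1$, let $\gamma_a^t:=\sqrt{\lambda_a}\,C_\theta+\sqrt{2\ln T+\ln(V_a^{t-1}/\lambda_a)}$ and

$$\theta_a^{t,-}:=\max\Big\{\hat\theta_a^{t-1}-\frac{\gamma_a^t}{\sqrt{V_a^{t-1}}},\,0\Big\},\qquad \theta_a^{t,+}:=\hat\theta_a^{t-1}+\frac{\gamma_a^t}{\sqrt{V_a^{t-1}}}.$$

Let $E$ be the event that $\theta^{t,-}\le\theta^\star\le\theta^{t,+}$ for all $t\in[T]$.

**Lemma 2.** *We have $\mathbb P(E)\ge1-|A|/T$. On $E$, $0<\theta_a^{t,+}-\theta_a^{t,-}\lesssim\delta_t$ for all $a\in A$ and $t\in[T]$.*

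*Proof (Sketch).* A mixture supermartingale gives the probability, and Assumption 2 gives the width. Appendix A has the full proof.

### B. Entropy Parameter Estimation

Fix a branching node $i^\star$ such that each $a\in A_{i^\star}^+$ begins exactly one route $\rho_a$ to $d$. The last branching node in a topological order is one such node. Let $A(i^\star)$ be the set of arcs on these routes, and let $B:=|A(i^\star)|\ge2$.

The costs-to-go at $i^\star$ are simply route costs. Under a toll $p$, their spread is

$$D(p):=\max_{a,a'\in A_{i^\star}^+}\Big(\sum_{b\in\rho_a}c_b^\star(p)-\sum_{b\in\rho_{a'}}c_b^\star(p)\Big).$$

**Assumption 3 (Cost Gap).** $D(\bar p(\theta^\star,\beta))\ge\Delta_z>0$ for all $\beta\in[c_\beta,\beta^\star]$.

This follows from [1, Assumption 3] by taking the latency estimate there to be $\theta^\star$.

At iteration $t$, write $z_a(\theta):=\sum_{b\in\rho_a}(\theta_bw_b^t+p_b^t)$. Let $a^\star\in A_{i^\star}^+$ carry the largest flow. By (2), it minimizes $z_a(\theta^\star)$. Let $\tilde\beta^t$ solve

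$$\frac{e^{-\beta z_{a^\star}(\theta^{t,-})}}{\sum_{a\in A_{i^\star}^+}e^{-\beta z_a(\theta^{t,+})}}=\frac{w_{a^\star}^t}{\sum_{a\in A_{i^\star}^+}w_a^t},\tag{6}$$

and set $\beta^t:=\max\{c_\beta,\tilde\beta^t\}$. If (6) has no unique solution, set $\beta^t:=c_\beta$. Define the error $\varepsilon_t:=1/\beta^t-1/\beta^\star$.

**Lemma 3.** *On $E$, for all $t\in[T]$, equation (6) has a unique solution, $c_\beta\le\beta^t\le\beta^\star$, and*

$$\varepsilon_t\,D(p^t)\lesssim g_o^2B\,\delta_t.$$

*Proof (Sketch).* Take reciprocals in (6) and apply Jensen's inequality. Appendix B has the full proof.

### C. Algorithm Overview

**Algorithm 1** (Chiu and Sastry [1]). Start from $\beta^0:=c_\beta$ and any $\theta^{0,-}\ge0$. For $t=1,\dots,T$:

1. Post $p^t:=\bar p(\theta^{t-1,-},\beta^{t-1})$.
2. Observe $w^t$ and the latencies.
3. Compute $\theta^{t,\pm}$ and $\beta^t$ as above.

The pseudocode in [1] lists the update of $\beta^t$ before the flow $w^t$ on which it depends. We follow the order in the accompanying text, and impose (6) at $a^\star$ as in [1, Lemma 3]. Shifting the estimates by a bounded number of iterations would affect only the constants below.

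## IV. Regret Analysis

Let $\langle x,y\rangle_*:=\sum_ax_ay_a/\theta_a^\star$, with norm $\|\cdot\|_*$. The analysis rests on the following comparison of two equilibria.

**Lemma 4.** *Let $w=\bar w^{\theta^\star,\beta}(p)$ and $w'=\bar w^{\theta,\beta'}(p')$, with arc costs $c=\theta^\star w+p$ and $c'=\theta w'+p'$. Then*

$$\|c-c'\|_*^2\le\|(\theta^\star-\theta)w'+p-p'\|_*^2+\Big(\frac1{\beta'}-\frac1\beta\Big)^2\|h(w)\|_*^2.$$

*Proof.* Put

$$e:=c-c',\qquad x:=(\theta^\star-\theta)w'+p-p',\qquad y:=(1/\beta'-1/\beta)\,h(w).$$

Then $e-x=\theta^\star(w-w')$. Applying (4) to both equilibria, and then (3), gives

$$\langle e-x,e-y\rangle_*=\langle w-w',e-y\rangle=-\frac1{\beta'}\langle w-w',h(w)-h(w')\rangle\le0.$$

Hence

$$\|x\|_*^2+\|y\|_*^2-\|e\|_*^2=\|e-x-y\|_*^2-2\langle e-x,e-y\rangle_*\ge0.\qquad∎$$

It follows that a toll computed from good estimates has small regret and nearly preserves the cost gap.

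**Lemma 5.** *Let $\theta\ge0$, $\beta\in[c_\beta,\beta^\star]$, $p=\bar p(\theta,\beta)$ and $\sigma:=g_o\sqrt{|I|/c_\theta}\,\|\theta^\star-\theta\|_\infty$. Then*

$$4\,r(p)\le\sigma^2+\Big(\frac1\beta-\frac1{\beta^\star}\Big)^2\|h(w^\star(p))\|_*^2,\tag{7}$$

$$\Delta_z\le D(p)+\sqrt{BC_\theta}\,\sigma.\tag{8}$$

*Proof.* Let $w:=w^\star(p)$ be the realized flow, and $v:=\bar w^{\theta,\beta}(p)$ the predicted one. The equilibrium $v$ has arc costs $2p$, and $\|(\theta^\star-\theta)v\|_*\le\sigma$ by (1).

For any $u\in\mathcal W$, (3) and (4) give

$$\frac{\chi(w)-\chi(u)}{\beta^\star}\le\frac{\langle h(w),w-u\rangle}{\beta^\star}=-\langle\theta^\star w+p,w-u\rangle.$$

Since $w_a^2-u_a^2=2w_a(w_a-u_a)-(w_a-u_a)^2$, we obtain

$$\begin{aligned}L(w,\theta^\star,\beta^\star)-L(u,\theta^\star,\beta^\star)&\le\sum_a\big[(\theta_a^\star w_a-p_a)(w_a-u_a)-\theta_a^\star(w_a-u_a)^2\big]\\&\le\tfrac14\|\theta^\star w-p\|_*^2,\end{aligned}\tag{9}$$

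by completing the square in each term. Now $\theta^\star w-p=c^\star(p)-2p$ is the difference between the arc costs of $w$ and $v$. Lemma 4 for this pair gives (7).

For (8), let $q:=\bar p(\theta^\star,\beta)$. The equilibria $\bar w^{\theta^\star,\beta}(q)$ and $v$ have costs $2q$ and $2p$, so Lemma 4 gives $2\|q-p\|_*\le\sigma+\|q-p\|_*$. Lemma 4 for $w^\star(q)$ and $w^\star(p)$ then gives

$$\|c^\star(q)-c^\star(p)\|_*\le\|q-p\|_*\le\sigma.$$

Each difference of route costs in the definition of $D$ is a linear form with at most $B$ nonzero coefficients, all equal to $\pm1$. By Cauchy–Schwarz, $D(q)\le D(p)+\sqrt{BC_\theta}\,\sigma$. Finally, $D(q)\ge\Delta_z$ by Assumption 3. ∎

We can now prove the regret bound. Inequality (10) is [1, Theorem 1].

**Theorem 1.** *Under Assumptions 1–3, there is a constant $K=K(\lambda,\Delta_z,c_\theta,C_\theta,c_\beta,\beta^\star)$ with the following property. For every $T\in\mathbb N$, on the event $E$, which has probability at least $1-|A|/T$, Algorithm 1 satisfies*

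$$R\le Kg_o^2\ln^2(g_o)\,|A|\sqrt T\,\ln(Tg_o)\max\Big\{|I|\ln\frac{|A|}{|I|},\,B\Big\}.\tag{10}$$

*On the same event,*

$$R\le Kg_o^4\ln^2(g_o)\,|A|\,(B+|I|)^2\ln^2(Tg_o).\tag{11}$$

*Proof.* We work on $E$.

*1) Entropy error.* Let $t\ge2$. By Lemmas 2 and 3, Lemma 5 applies to $p^t$ with $\sigma\lesssim g_o\sqrt{|I|}\,\delta_t$, since $\delta_{t-1}\le\sqrt2\,\delta_t$. Multiplying (8) by $\varepsilon_t\in[0,1/c_\beta]$ and using Lemma 3 gives

$$\varepsilon_t\Delta_z\lesssim g_o^2B\,\delta_t+g_o\sqrt{B|I|}\,\delta_t.$$

Therefore

$$\varepsilon_t\lesssim\min\{1,\;g_o^2(B+|I|)\delta_t\}.\tag{12}$$

*2) Stage-wise regret.* Let $N\ge2$ be the number of arcs leaving branching nodes. On all other arcs $h_a=0$, so (5) gives $\|h(w^t)\|_*^2\le N\ln^2(g_o)/c_\theta$. For $t\ge3$, we insert the bound (12) for $\varepsilon_{t-1}$ into (7) and get

$$r(p^t)\lesssim g_o^2|I|\,\delta_t^2+N\ln^2(g_o)\,\min\{1,\;g_o^2(B+|I|)\delta_t\}^2.\tag{13}$$

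This also holds for $t\le2$. Indeed, (1), (3) and (5) give $-g_o|I|\ln g_o\le\chi\le0$ on $\mathcal W$. Hence $r(p^t)\lesssim g_o^2|I|$ by (1), while $\delta_t^2\ge(\ln2)/2$ for $t\le2$.

*3) Summation.* Sum (13) over $t$. Using $\min\{1,x\}^2\le x^2$ and $\sum_t\delta_t^2\lesssim\ln^2(Tg_o)$ gives (11). Using instead $\min\{1,x\}^2\le x$ and $\sum_t(\delta_t+\delta_t^2)\lesssim\sqrt T\ln(Tg_o)$ gives

$$R\lesssim g_o^2\ln^2(g_o)\,N(B+|I|)\,\sqrt T\ln(Tg_o).$$

It remains to bound $N(B+|I|)$. Since $\ln x\ge1-1/x$,

$$2\le N\le2\sum_{i\ne d}(|A_i^+|-1)=2(|A|-|I|)+2\le2|A|\ln\frac{|A|}{|I|}+2.$$

In particular $|I|\le|A|$, so $2|I|\le|A|B$. Together with $N\le|A|$, this gives

$$N(B+|I|)\le2|A|B+2|A||I|\ln\frac{|A|}{|I|},$$

and (10) follows. ∎

**Remark 1.** The statement of [1, Theorem 1] leaves the event $E$ implicit, but its proof is carried out on $E$. Some such qualification is necessary. With Gaussian noise, all latency samples are negative with positive probability. In that case $p^t=0$ for every $t\ge2$, and the regret is linear whenever the untolled equilibrium is suboptimal.

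**Remark 2.** The proof in [1] uses the load bound along paths of equilibria that interpolate between the estimated and true parameters. Here it is needed only for the observed flows. Also, because of (8), the cost gap need only be assumed at $\theta^\star$. This matters because the estimates $\theta^{t,-}$ can fall below $c_\theta$, outside the range covered by [1, Assumption 3].

## V. Conclusion and Future Work

The regret bound of Chiu and Sastry follows from one comparison between equilibria and two elementary estimation lemmas. Because the stage-wise regret is at most quadratic in the estimation errors, the same argument gives a rate of $O(\ln^2T)$. A natural next step is to remove Assumption 2, which we use both to shrink the confidence intervals and to bound the choice probabilities from below.

## Appendix

### A. Proof of Lemma 2

The probability bound is the scalar case of the argument in [12]. Fix an arc and drop its subscript. Let $S^t:=\sum_{s\le t}w^s\sum_k\epsilon_k^s$. The flow $w^s$ is determined by the observations before iteration $s$. So for each $\xi\in\mathbb R$, the process

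$$\exp\big(\xi S^t-\xi^2(V^t-\lambda)/2\big)$$

is a nonnegative supermartingale starting at $1$. The same is true of its average over $\xi\sim\mathcal N(0,1/\lambda)$, which equals $\sqrt{\lambda/V^t}\,\exp\big((S^t)^2/(2V^t)\big)$.

By Ville's maximal inequality, such a process ever exceeds $T$ with probability at most $1/T$. Outside that event, $(S^t)^2/V^t\le2\ln T+\ln(V^t/\lambda)$ for all $t$, and so

$$|\hat\theta^t-\theta^\star|=\frac{|S^t-\lambda\theta^\star|}{V^t}\le\frac{\gamma^{t+1}}{\sqrt{V^t}}.$$

A union bound over the arcs gives $\mathbb P(E)\ge1-|A|/T$.

Since $1\le w^s\le g_o$, we have $\min\{\lambda,1\}\,t\le V^{t-1}\le\lambda+Tg_o^3$. Hence

$$\theta^{t,+}-\theta^{t,-}\le2\gamma^t/\sqrt{V^{t-1}}\lesssim\delta_t.$$

On $E$ this width is positive, because $\gamma^t>0$ and $\theta^{t,+}\ge\theta^\star>0$. ∎

### B. Proof of Lemma 3

For $a\in A_{i^\star}^+$, define the true and estimated cost gaps

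$$\zeta_a:=z_a(\theta^\star)-z_{a^\star}(\theta^\star),\qquad \hat\zeta_a:=z_a(\theta^{t,+})-z_{a^\star}(\theta^{t,-}).$$

Then $\zeta_a\ge0$ and $\max_a\zeta_a=D(p^t)$. On $E$, Lemma 2 gives $\hat\zeta_{a^\star}>0$ and

$$\zeta_a\le\hat\zeta_a\le\zeta_a+\eta,\qquad \eta:=\sum_{b\in A(i^\star)}(\theta_b^{t,+}-\theta_b^{t,-})w_b^t\lesssim g_oB\,\delta_t.$$

Let $Z:=\sum_ae^{-\beta^\star\zeta_a}$. By (2), the share of the flow at $i^\star$ that takes arc $a$ is $\pi_a=e^{-\beta^\star\zeta_a}/Z$. By (5), $\pi_a\ge1/g_o$. Taking reciprocals turns (6) into

$$\sum_ae^{-\beta\hat\zeta_a}=Z.$$

The left side is continuous and strictly decreasing in $\beta$. It is at least $Z$ at $\beta=0$ and at most $Z$ at $\beta=\beta^\star$. So there is a unique solution $\tilde\beta$, and it lies in $[0,\beta^\star]$. Thus $c_\beta\le\beta^t\le\beta^\star$.

Since $\hat\zeta_a\le\zeta_a+\eta$, we have $Z\ge e^{-\tilde\beta\eta}\sum_ae^{-\tilde\beta\zeta_a}$. Rearranging and applying Jensen's inequality gives

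$$e^{\tilde\beta\eta}\ge\sum_a\pi_ae^{(\beta^\star-\tilde\beta)\zeta_a}\ge\exp\Big((\beta^\star-\tilde\beta)\sum_a\pi_a\zeta_a\Big)\ge\exp\Big(\frac{(\beta^\star-\tilde\beta)D(p^t)}{g_o}\Big).$$

Because $\beta^t\ge\tilde\beta$, it follows that $(\beta^\star-\beta^t)D(p^t)\le g_o\beta^t\eta$. Dividing by $\beta^t\beta^\star$ gives

$$\varepsilon_tD(p^t)\le g_o\eta/\beta^\star\lesssim g_o^2B\,\delta_t.\qquad∎$$
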